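# Deep Bipartite Graph Convolution via Coresets Independent of Sample Size, Depth, and Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bipartite graph convolution routes all messages among $n$ samples through $m$ anchors, yet every layer still applies its activation to all $n$ samples. We prove that this is unnecessary. Every anchor graph has one weighted subset of $\mathcal O(m\varepsilon^{-4}\log^3(m/\varepsilon))$ samples on which all graph convolution networks can be run, whatever their depth, width, weights, and input features. The activations may be ReLU, tanh, or any other nondecreasing, 1-Lipschitz, S-shaped function that vanishes at zero. The error is at most $\varepsilon$ times the norm of the input times the product of the spectral norms of the weights. For leaky ReLU networks, including ReLU networks, we then remove the anchors. If the random walk on an undirected graph has $r$ eigenvalues of modulus above $\theta\le 1/2$, then $\mathcal O(r^2\varepsilon^{-2}\log^3(r/\varepsilon))$ nodes of the spectrally truncated graph give error $\varepsilon+2\theta$ on the same scale. Neither result needs a spectral gap. The dependence on $m$ is optimal up to logarithms. Nonnegative edge weights are essential, since a signed propagation matrix can require a subset of size exponential in its rank.

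**Index Terms.** Graph Convolution Network, Anchors, Coresets, Nonlinear Sparsification, Efficient Clustering.

## 1 Introduction

A graph convolution network (*GCN*) [2] alternates between averaging over a graph and applying a nonlinear map at each node. After a few layers, each output depends on much of the dataset, so a small batch of outputs is hardly cheaper than all of them.

Zhang, Shi, Zhang, and Li [1] reduce this cost with anchor graphs [3]. Their clustering model, AnchorGAE, factors the adjacency matrix through $m$ anchors, and a forward pass takes time linear in the number $n$ of samples. However, **every layer of every training step still visits every sample**. They leave stochastic training as future work.

The natural remedy is to keep a weighted subset of the samples. It must be chosen before the network is trained, so it has to serve all weights at once. Each layer then makes an error, and adding these errors gives a bound that grows with the depth. Rapid mixing could suppress old errors, but **a graph that is useful for clustering is nearly disconnected** and may mix arbitrarily slowly.

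This paper asks *whether one small set of nodes can replace the graph in **all** GCNs, at **every** depth*. Errors are measured relative to the norm of the input and the spectral norms of the weights. The contributions are as follows.

- For every anchor graph, a weighted subset of $\mathcal O(m\varepsilon^{-4}\log^3(m/\varepsilon))$ samples gives error $\varepsilon$ for a class of activations that includes ReLU and tanh. The reduced graph is again an anchor graph. After preprocessing, a stochastic training step costs an amount independent of $n$.
- For every undirected graph, leaky ReLU networks can be run on a number of nodes nearly quadratic in the number of significant eigenvalues. A single linear layer already needs one measurement per such eigenvalue. Depth, width, and nonlinearity together therefore cost only a polynomial factor.
- We prove lower bounds. One of them shows that low rank alone does not explain these results, because they fail exponentially for signed matrices.

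## 2 Preliminary and Related Work

### 2.1 Preliminary

Write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. Scalar functions act entrywise. The spectral norm of a weight matrix is $\|W\|$. The letter $C$ denotes absolute constants that may change from line to line.

Consider an undirected graph with nonnegative edge weights and positive degrees $d_1,\dots,d_n$. Self-loops are allowed. Let $P$ be its random walk matrix. For a matrix $H$ with rows $h_i$, put $\|H\|_d^2=\sum_i d_i\|h_i\|_2^2$. A GCN of depth $L$ is
$$
H_0=X,\qquad H_l=\varphi_l(PH_{l-1}W_l),\quad 1\le l\le L. \tag{1}
$$

An activation $\varphi$ is *admissible* if it is nondecreasing and 1-Lipschitz, vanishes at $0$, is convex on $(-\infty,0]$, and is concave on $[0,\infty)$. Examples are tanh and the *leaky ReLUs* $z_+-\alpha z_-$ with $0\le\alpha\le1$. The latter include ReLU and the identity. For leaky ReLUs, multiplying row $i$ by $\sqrt{d_i}$ turns (1) into the symmetrically normalized GCN of [2], and turns $\|\cdot\|_d$ into the Frobenius norm.

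An *anchor graph* is given by a row-stochastic matrix $B\in\mathbb R^{n\times m}$ with rows $b_i$ and no zero column. Its adjacency matrix is
$$
A=B\Delta^{-1}B^T,\qquad \Delta=\operatorname{diag}(B^T\mathbf 1).
$$
All its degrees equal $1$, so $P=A$.

Given a matrix $K$ and node weights $w\ge0$, define the *sampled network*
$$
\tilde H_1=\varphi_1(KXW_1),\qquad \tilde H_l=\varphi_l\big(K\operatorname{diag}(w)\tilde H_{l-1}W_l\big),\quad l\ge2. \tag{2}
$$
The product $KX$ does not involve the trainable weights and is computed once. Hidden layers are needed only on the support of $w$. Any row of the last layer can be computed on demand.

**Definition 1.** The pair $(K,w)$ is an *$\varepsilon$-coreset* for a class of activations if
$$
\|H_L-\tilde H_L\|_d\le\varepsilon\,\|X\|_d\prod_{l=1}^L\|W_l\|
$$
for all depths, widths, inputs, weights, and choices of $\varphi_1,\dots,\varphi_L$ from the class. Its *size* is the number of nonzero entries of $w$.

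### 2.2 Graph Neural Networks on Fewer Nodes

GraphSAGE [4] and FastGCN [5] draw new nodes throughout training. Condensation [6], coarsening [7], and greedy selection [14] construct a fixed small graph or node set. The closest guarantees for nonlinear networks are the transferability and stability bounds of [8], [9]. They add the errors of the layers and hence grow with the depth. Over-smoothing estimates [10] control long propagation, but at a rate set by the spectral gap.

### 2.3 Sparsification and Coresets

Spectral sparsifiers [11] remove edges and keep all nodes. Their effect on GNN representations is studied in [13]. Ahmadinejad *et al.* [12] show that singular value approximation survives products of arbitrarily many random walk matrices. Our comparison of networks is a nonlinear counterpart of that property.

Small weighted subsets are known for generalized linear models [15] and for a single neuron [16]. For one-sided losses, multiplicative guarantees generally need further assumptions on the data [17]. In mechanics, Farhat *et al.* [18] reduce nonlinear dynamics by sampling and reweighting an energy. We use the same design principle.

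**Remark 1.** Several proof techniques are borrowed. Activations are treated through convex potentials in [19]. Lemma 4 follows the chaining argument of Rudelson [20], as used for hypergraphs in [21]. Lemma 5 combines Lewis weights [22], [23] with survey calibration [24]. Section 5 combines sensitivity sampling [25] with a localization in the spirit of higher-order Cheeger inequalities [26].

## 3 Methodology

We first isolate the obstacles. We then describe a bipartite layer through an energy and state the result for anchor graphs. General graphs and lower bounds follow. The proofs are in Sections 4–6.

### 3.1 Revisit the Obstacles

***Accumulation over Layers:*** An error of $\delta$ per layer gives only the bound $L\delta$. We instead charge each increase of the squared error to the squared norm that the features lose in that layer. The total loss is bounded at every depth.

***Rarely Active Units:*** This accounting needs very high accuracy in a layer that loses little. Such a layer may still have a ReLU that clips a handful of samples, and a subset can miss them all. We show that, on a graph, strongly clipping a typical sample forces a loss of norm through either clipping or averaging.

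### 3.2 Energy Perspective for Bipartite Convolution

For an anchor graph, put $T_l=\Delta^{-1}B^TH_l$. Then $H_l=\varphi_l(BT_{l-1}W_l)$ and $T_l=G_{\varphi_l}(T_{l-1}W_l)$, where
$$
G_\varphi(t)=\Delta^{-1}B^T\varphi(Bt),\qquad t\in\mathbb R^m,
$$
acts on each column separately. The sampled network starts from the same $T_0$ and uses
$$
\tilde G_\varphi(t)=\Delta^{-1}B^T\operatorname{diag}(w)\varphi(Bt).
$$

Give $\mathbb R^m$ the inner product $\langle t,t'\rangle_\Delta=t^T\Delta t'$. Define
$$
\operatorname{Var}_i(t)=\sum_jb_{ij}(t_j-b_i\cdot t)^2,\qquad \Phi(z)=\int_0^z\varphi,\qquad \Psi(z)=\frac{z^2}2-\Phi(z).
$$
For admissible $\varphi$, both $\Phi$ and $\Psi$ are convex and nonnegative. The *energy* of the layer is
$$
f(t)=\tfrac12\|t\|_\Delta^2-\sum_i\Phi(b_i\cdot t)=\sum_i\Big[\tfrac12\operatorname{Var}_i(t)+\Psi(b_i\cdot t)\Big]. \tag{3}
$$
With the gradient taken in this inner product, $G_\varphi=I-\nabla f$. Thus **a layer is a gradient step on a convex sum over samples**. If $B^Tw=B^T\mathbf 1$, identity (3) remains valid with the weights $w_i$ inserted in both sums. The resulting energy $\tilde f$ satisfies $\tilde G_\varphi=I-\nabla\tilde f$.

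### 3.3 Bipartite Graph Convolution on a Coreset

**Algorithm 1** (Coreset of an anchor graph).

*Input:* the matrix $B$ and an even number $s$.

1. Put $M_i=\operatorname{diag}(b_i)-b_ib_i^T$ and $M=\sum_iM_i$.
2. Put $\ell_i=\operatorname{tr}(M^\dagger M_i)+\sum_jb_{ij}/\Delta_{jj}$, where $M^\dagger$ is the pseudoinverse.
3. Let $\mu$ be the Lewis distribution of the column space of $B$, defined before Lemma 5.
4. Draw $s$ independent samples with probabilities $q_i=\frac12(\ell_i/\sum_k\ell_k+\mu_i)$. Each draw of $i$ contributes the weight $1/(sq_i)$.
5. Correct these weights by formula (8).

*Output:* the corrected weights $w$.

**Theorem 1.** *Let $A$ be any anchor graph with $m$ anchors, and let $0<\varepsilon\le1/2$. There is a vector $w\ge0$ with $B^Tw=B^T\mathbf 1$ such that $(A,w)$ is an $\varepsilon$-coreset for all admissible activations, of size at most*
$$
C\,m\,\varepsilon^{-4}\log^3(m/\varepsilon).
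$$
*With $s$ of this order, Algorithm 1 returns such a vector with probability at least $0.7$.*

If the rows of $B$ are $k$-sparse and the widths are at most $c$, a hidden layer now costs $\mathcal O(skc+mc^2)$ operations.

**Loss.** AnchorGAE minimizes the average $\mathcal L$, over the samples, of the cross-entropy between $b_i$ and the softmax of $(-\|z_i-a_j\|^2)_j$. Here $z_i$ is row $i$ of $H_L$. The anchor embeddings $a_j$ come from a separate branch on $m$ nodes, which we leave unchanged.

The gradient of the $i$-th loss in $z_i$ is twice the difference of two convex combinations of the $a_j$. Its norm is at most $2R$, where $R=\max_{j,j'}\|a_j-a_{j'}\|$. By Theorem 1, the loss $\tilde{\mathcal L}$ of the sampled network satisfies
$$
|\mathcal L-\tilde{\mathcal L}|\le2R\,\varepsilon\,\frac{\|X\|_F}{\sqrt n}\prod_l\|W_l\|
$$
for all weights simultaneously. This includes weights obtained by training on the coreset.

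A uniform batch of output rows gives an unbiased gradient of $\tilde{\mathcal L}$ at a cost independent of $n$. The construction of the coreset reads all of $B$ and must be repeated when $B$ is updated.

### 3.4 Are the Anchors Needed?

For a general graph, the number of significant eigenvalues takes the place of $m$.

**Theorem 2.** *Let $P$ be the random walk matrix of an undirected graph with nonnegative weights. Let $0\le\theta\le1/2$ and $0<\varepsilon\le1/2$. Let $\Pi$ be the spectral projection of $P$ for the eigenvalues with $|\lambda|>\theta$, and let $r$ be its rank. There is a vector $w\ge0$ such that $(P\Pi,w)$ is an $(\varepsilon+2\theta)$-coreset for all leaky ReLUs, of size at most*
$$
C\,r^2\varepsilon^{-2}\log^3(r/\varepsilon).
$$

The reduced network is a GCN on the selected nodes, although its propagation matrix may have negative entries. The original graph may be sparse and may have arbitrarily weak bottlenecks.

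For an unweighted graph of minimum degree $d_{\min}$, the inequality $\sum\lambda^2\le n/d_{\min}$ gives $r\le n/(\theta^2d_{\min})$ when $\theta>0$. For an anchor graph, $\theta=0$ gives $r\le m$. For leaky ReLUs, this improves the dependence on $\varepsilon$ in Theorem 1 at the price of a second factor $m$.

### 3.5 Can the Coreset Be Smaller?

Order the eigenvalues so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$.

**Theorem 3.**

1. *On any undirected graph, a method that keeps only $s<n$ fixed linear measurements of a one-channel input has relative error at least $|\lambda_{s+1}|$ for some input to one linear layer.*
2. *For each $m\ge3$, there is an anchor graph with $m$ anchors, $2$-sparse rows, and $n=\binom m2$ samples on which every $\varepsilon$-coreset $(A,w)$ for linear networks with $B^Tw=B^T\mathbf 1$ has size at least $\min\{n/2,\ m/(256\varepsilon^2)\}$.*
3. *For each $p\ge16$, there is an orthogonal projection $\Pi$ of rank $p+1$, with $\Pi\mathbf 1=\mathbf 1$, that has the following property. If $\Pi$ replaces $P$ in (1), with all $d_i=1$, then every $p^{-1/2}$-coreset $(\Pi,w)$ for ReLU and the identity has size at least $e^{p/32}$.*

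## 4 Proof of Theorem 1

We begin with a relation between two maps that survives composition. On a Euclidean space, let
$$
Q_\eta(t,t')=\|t-t'\|^2+\eta^2\|t\|^2+\eta^2\|t'\|^2.
$$
Call a pair of maps $(G,\tilde G)$ *$\eta$-coupled* if $Q_\eta(G(t),\tilde G(t'))\le Q_\eta(t,t')$ for all $t,t'$. Since $Q_\eta$ is convex, a convex combination of $\eta$-coupled pairs is $\eta$-coupled.

**Lemma 1.** *Start two computations at the same matrix $T_0$. At each step, either apply an $\eta$-coupled pair to all columns, or multiply both matrices on the right by a matrix of spectral norm at most $1$. After any number of steps, $\|T-\tilde T\|\le\sqrt2\,\eta\|T_0\|$, where squared norms are summed over columns.*

*Proof.* Sum $Q_\eta$ over the columns. A step of the first kind does not increase the sum. A step of the second kind does not increase any of its three terms. The initial value is $2\eta^2\|T_0\|^2$. ∎

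In Theorems 1 and 2 we may assume that $\|W_l\|=1$. If some $W_l$ is zero, both outputs vanish. Otherwise, divide layer $l$ by $c_l=\prod_{k\le l}\|W_k\|$. This replaces $\varphi_l$ by $\varphi_l(c_l\,\cdot)/c_l$, which lies in the same class.

The next lemma derives coupling from the values of the energies alone.

**Lemma 2.** *Let $f,\tilde f$ be differentiable, nonnegative, convex functions that vanish at $0$. Suppose that $\frac12\|\cdot\|^2-f$ and $\frac12\|\cdot\|^2-\tilde f$ are convex, and that $|f-\tilde f|\le\delta\min(f,\tilde f)$ with $\delta\le1/4$. Then $(I-\nabla f,I-\nabla\tilde f)$ is $\sqrt{2\delta}$-coupled.*

*Proof.* Fix $t,t'$ and put $g=\nabla f(t)$, $\tilde g=\nabla\tilde f(t')$, and $v=g-\tilde g$. The convexity assumptions give
$$
f(t)+\langle g,u\rangle\le f(t+u)\le f(t)+\langle g,u\rangle+\tfrac12\|u\|^2,
$$
and likewise at every base point and for $\tilde f$.

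Taking $u=-g$ yields $\|g\|^2\le2f(t)$. Hence $f(t-v)\le2f(t)+\|v\|^2$. Since $\nabla f(0)=0$, we also have $f(t)+\langle g,g-t\rangle\le f(g)\le\frac12\|g\|^2$. This says
$$
2f(t)\le\|t\|^2-\|t-g\|^2. \tag{4}
$$
The corresponding facts hold for $\tilde f$ at $t'$.

Now compare the energies at $t'+v$:
$$
f(t)+\langle g,t'+v-t\rangle\le f(t'+v)\le\tilde f(t')+\langle\tilde g,v\rangle+\tfrac12\|v\|^2+\delta\tilde f(t'+v).
$$
Add the symmetric inequality at $t-v$. This gives
$$
\|v\|^2-\langle v,t-t'\rangle\le\delta\big[\tilde f(t'+v)+f(t-v)\big]\le2\delta\big[f(t)+\tilde f(t')+\|v\|^2\big].
$$
Consequently,
$$
\|t-t'-v\|^2\le\|t-t'\|^2+4\delta\big[f(t)+\tilde f(t')\big]+(4\delta-1)\|v\|^2.
$$
Drop the last term and apply (4) to both energies. ∎

It remains to approximate (3) multiplicatively. The clipped part $(b\cdot t)_-^2$ is the difficulty, because a large positive $t$ can have almost no energy. We control it using only the variation of $t$ and the negative part of $t$.

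**Lemma 3.** *Let $b$ be a probability vector. Define a seminorm by $N(t,y)^2=\operatorname{Var}_b(t)+\sum_jb_jy_j^2$. For $\xi=(t,t_-)$ and $\xi'=(t',t'_-)$,*
$$
\big|(b\cdot t)_-^2-(b\cdot t')_-^2\big|\le3\big(N(\xi)+N(\xi')\big)N(\xi-\xi').
$$
*Moreover, $N(\xi)^2\le3\big[\operatorname{Var}_b(t)+(b\cdot t)_-^2\big]$.*

*Proof.* Take expectations and norms with respect to $b$. Put $a=-b\cdot t$ and $u=(b\cdot t)\mathbf 1-t$. Then $\mathbb Eu=0$ and $t_-=(a+u)_+$. The second claim follows from $t_-\le a_++|u|$.

Define $a',u'$ in the same way, and assume that $a\ge a'$. The function $h(\tau)=\mathbb E(\tau+u)_+^2$ has derivative $2\mathbb E(\tau+u)_+$. By Jensen's inequality, this is at least $2\tau_+$. Therefore
$$
0\le a_+^2-(a')_+^2\le h(a)-h(a')
=\big[\|t_-\|^2-\|t'_-\|^2\big]+\mathbb E\big[(a'+u')_+^2-(a'+u)_+^2\big].
$$
The first term is at most $(\|t_-\|+\|t'_-\|)\|t_--t'_-\|$. By convexity, the second is at most $2\|t'_-\|\,\|u-u'\|$. Finally, $\|u-u'\|^2=\operatorname{Var}_b(t-t')$. ∎

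For $s$ independent draws from a distribution $q$, write
$$
\bar w_i=\frac{\text{number of draws equal to }i}{sq_i}.
$$

**Lemma 4.** *Let $N_i(\xi)^2=\xi^TS_i\xi$ with $S_i\succeq0$ on $\mathbb R^p$, where $p\ge2$. Put $S=\sum_iS_i$ and $\ell_i=\operatorname{tr}(S^\dagger S_i)$. Let $f_i$ be positively 2-homogeneous functions on a cone $\Xi\ni0$ such that*
$$
|f_i(\xi)-f_i(\xi')|\le3\big(N_i(\xi)+N_i(\xi')\big)N_i(\xi-\xi').
$$
*Suppose that $0<\delta\le1/2$, $q_i\ge\ell_i/(2p)$, and $s\ge Cp\delta^{-2}\log^3(p/\delta)$. With probability at least $0.9$,*
$$
\Big|\sum_i(\bar w_i-1)f_i(\xi)\Big|\le\delta\sum_iN_i(\xi)^2\quad\text{for all }\xi\in\Xi.
$$

*Proof.* Pass to the quotient by $\ker S$ and change coordinates so that $S=I$. Condition on the draws $i_1,\dots,i_s$. Put
$$
\beta=\sqrt{2p/s},\qquad|\xi|_*=\max_{a\le s}\frac{N_{i_a}(\xi)}{\sqrt{sq_{i_a}}},\qquad R^2=\sup_{\|\xi\|\le1}\sum_i\bar w_iN_i(\xi)^2.
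$$
Each seminorm in the maximum is given by a matrix of trace at most $\beta^2$. Hence $|\xi|_*\le\beta\|\xi\|$. For a standard Gaussian vector $g$, Gaussian concentration gives $\mathbb E|g|_*\le C\beta\sqrt{\log s}$.

Let $\mathcal N(\tau)$ be the covering number of the Euclidean unit ball at radius $\tau$ in $|\cdot|_*$. The dual Sudakov inequality states that $\log\mathcal N(\tau)\le C(\mathbb E|g|_*/\tau)^2$ [27]. The volume bound gives $\log\mathcal N(\tau)\le p\log(1+2\beta/\tau)$. Use the volume bound below $\beta/\sqrt p$ and the dual Sudakov bound above it. Then
$$
\int_0^{2\beta}\sqrt{\log\mathcal N(\tau)}\,d\tau\le C\gamma,\qquad\gamma:=\beta\log^{3/2}s.
$$

For independent random signs $\sigma_a$, consider the process $\sum_a\sigma_af_{i_a}(\xi)/(sq_{i_a})$ on the unit ball of $\Xi$. It vanishes at $0$. Its increments are subgaussian for the metric $6R|\xi-\xi'|_*$. Dudley's inequality [27] bounds its expected supremum by a constant times the entropy integral. By symmetrization,
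$$
\mathbb E\sup_{\xi\in\Xi,\ \|\xi\|\le1}\Big|\sum_i(\bar w_i-1)f_i(\xi)\Big|\le C\gamma\,\mathbb ER. \tag{5}
$$
This argument also applies to $f_i=N_i^2$ on the whole space. It gives $\mathbb ER^2\le1+C\gamma\sqrt{\mathbb ER^2}$, so $\mathbb ER\le1+C\gamma$. Substitute this in (5) and use Markov's inequality. ∎

We also need to preserve some linear statistics exactly. Lewis's theorem [22], [23] states that every $p$-dimensional subspace $\mathcal F\subset\mathbb R^n$ has a representation
$$
\mathcal F=\big\{(\mu_i\langle a_i,c\rangle)_{i\le n}:c\in\mathbb R^p\big\},\qquad\|a_i\|^2=p,\qquad\sum_i\mu_ia_ia_i^T=I, \tag{6}
$$
where $\mu$ is a probability vector. We call $\mu$ the *Lewis distribution* of $\mathcal F$.

**Lemma 5.** *Suppose that $0<\delta\le1/2$, $q\ge\mu/2$, and $s\ge Cp\delta^{-2}\log(p/\delta)$ is even. With probability at least $0.9$, there are weights $w$ such that*
$$
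|w_i-\bar w_i|\le\delta\bar w_i\ \text{ for all }i,\qquad\sum_iw_if_i=\sum_if_i\ \text{ for all }f\in\mathcal F. \tag{7}
$$

*Proof.* Split the draws into two halves, with sampling weights $w^1,w^2$. Thus $\bar w=(w^1+w^2)/2$. For $k=1,2$, put
$$
\Sigma_k=\sum_iw_i^k\mu_ia_ia_i^T,\qquad v_k=\sum_i(1-w_i^k)\mu_ia_i.
$$
Each $\Sigma_k$ averages $s/2$ independent positive semidefinite matrices of mean $I$ and norm at most $2p$. The matrix Chernoff inequality [28] gives $\Sigma_k\succeq I/2$, except with probability $pe^{-s/(32p)}$.

Let each half correct the error of the other:
$$
w_i=\tfrac12w_i^1\big(1+a_i^T\Sigma_1^{-1}v_2\big)+\tfrac12w_i^2\big(1+a_i^T\Sigma_2^{-1}v_1\big). \tag{8}
$$
Substitution gives $\sum_iw_i\mu_ia_i=\sum_i\mu_ia_i$. By (6), this is the second part of (7).

Condition on the first half, with $\Sigma_1\succeq I/2$, and fix one of its indices $i$. Then $a_i^T\Sigma_1^{-1}v_2$ is a centered average of $s/2$ independent variables. Before centering, they have modulus at most $4p$ and second moment at most $8p$. By Bernstein's inequality, its modulus exceeds $\delta$ with probability at most $2e^{-s\delta^2/(Cp)}$. A union bound over the draws of both halves finishes the proof. ∎

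*Proof of Theorem 1.* Set $\delta=\varepsilon^2/40$, and define
$$
\mathcal E(t)=\sum_i\operatorname{Var}_i(t),\qquad J(t)=\sum_i(b_i\cdot t)_-^2.
$$
A bar denotes the same sum with the weights $\bar w$.

Apply Lemma 4 with $p=2m$, the seminorms of Lemma 3, and the cone $\Xi=\{(t,t_-)\}$. The scores $\ell_i$ are those of Algorithm 1, and their sum is at most $p$. The choice $f_i=(b_i\cdot t)_-^2$, at accuracy $\delta/3$, gives
$$
|\bar J-J|\le\delta(\mathcal E+J).
$$
A second application, with $\Xi=\{(t,0)\}$ and $f_i=\operatorname{Var}_i(t)$, gives $|\bar{\mathcal E}-\mathcal E|\le\delta\mathcal E$. Apply Lemma 5 to the column space of $B$. All three conclusions hold with probability at least $0.7$. None of them involves the activation.

Now let $\varphi$ be admissible. Almost everywhere, $1-\varphi'$ lies in $[0,1]$ and is nondecreasing as one moves away from $0$ on either side. Hence there are measures $\nu_\pm$ on $[0,\infty)$, each of mass at most $1$, such that
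$$
2\Psi(z)=\int(\tau-z)_-^2\,d\nu_+(\tau)+\int(\tau+z)_-^2\,d\nu_-(\tau).
$$
Therefore
$$
2f(t)=\mathcal E(t)+\int J(\tau\mathbf 1-t)\,d\nu_+(\tau)+\int J(\tau\mathbf 1+t)\,d\nu_-(\tau).
$$
Since $\mathcal E(\tau\mathbf 1\pm t)=\mathcal E(t)$, we obtain $|\bar f-f|\le3\delta f$.

The summands on the right of (3) are nonnegative, so (7) gives $|\tilde f-\bar f|\le\delta\bar f$. Thus
$$
|\tilde f-f|\le5\delta f\le10\delta\min(f,\tilde f).
$$
Because $B^Tw=B^T\mathbf 1$, both forms of (3) hold for $\tilde f$, and they supply the convexity hypotheses of Lemma 2. Hence $(G_\varphi,\tilde G_\varphi)$ is $\sqrt{20\delta}$-coupled. Lemma 1 gives
$$
\|T_{L-1}-\tilde T_{L-1}\|_\Delta\le\varepsilon\|T_0\|_\Delta.
$$
By Jensen's inequality, $\|T_0\|_\Delta\le\|X\|_F$ and $\|Bt\|_2\le\|t\|_\Delta$. The last activation is 1-Lipschitz, so the theorem follows. ∎

## 5 Proof of Theorem 2

Let $\pi_x=d_x/\sum_yd_y$. Expectations and norms in this section refer to $\pi$. Write $\mathbb E_wf=\mathbb E[wf]$ and $\|f\|_w^2=\mathbb E_wf^2$.

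Let $V$ be the range of $\Pi$, with orthonormal eigenbasis $v_1,\dots,v_r$. It contains the constants. Define
$$
\mathcal E(z)=\|z\|^2-\|Pz\|^2,\qquad D(z)=\mathcal E(z)+\|z_-\|^2.
$$
If $x\sim\pi$ and $x'$ is reached from $x$ by two random walk steps, then
$$
\mathcal E(z)=\tfrac12\mathbb E\big(z(x)-z(x')\big)^2. \tag{9}
$$
Since $\theta\le1/2$, every function $z$ also satisfies
$$
\|z\|^2\le\|\Pi z\|^2+\tfrac43\mathcal E(z). \tag{10}
$$
Both formulas extend to vector-valued functions by summing over coordinates.

The following lemma replaces the anchors. Nonnegativity of the edge weights enters through (9).

**Lemma 6.** *There is a function $\rho\ge0$ with $\mathbb E\rho^2\le Cr\log(2r)$ such that $z(x)_-^2\le\rho(x)^2D(z)$ for all nodes $x$ and all $z\in V$.*

*Proof.* For $\gamma>0$, define
$$
\rho(x)=\max\{z(x)_-:z\in V,\ D(z)+\gamma\|z\|^2\le1\},\qquad
F(x)=\Big(\frac{v_i(x)}{\sqrt{1-\lambda_i^2+\gamma}}\Big)_{i\le r}.
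$$
We bound $\mathbb E\rho^2$ uniformly in $\gamma$. The increasing limit of $\rho$ as $\gamma\downarrow0$ then has the required properties.

Negative constant functions show that $\rho>0$. Put $\mathsf d(x,x')=\|F(x)-F(x')\|_2$. Every feasible $z$ is 1-Lipschitz for $\mathsf d$, and hence so is $\rho$. Also $\mathcal E(F)\le r$.

If $\rho(x)>2^j$, a maximizer for $x$ is at most $-2^{j-1}$ on the ball of radius $2^{j-1}$ around $x$. Its negative part has norm at most $1$. Therefore
$$
\rho(x)>2^j\quad\Longrightarrow\quad\pi\{x':\mathsf d(x,x')\le2^{j-1}\}\le4^{1-j}. \tag{11}
$$

*Localization.* For $j\in\mathbb Z$, put
$$
g_j=\big(\min\{\rho-2^j,\ 2^{j+2}-\rho\}\big)_+.
$$
Each $g_j$ is 1-Lipschitz and at most $\frac32\,2^j$. At each node, at most two of these functions are nonzero, and one of them is at least $\rho/3$.

Let $\Lambda=4\log(2r)$. The Gaussian kernel is positive semidefinite, so there are unit vectors $\Gamma_j(x)$ with
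$$
\langle\Gamma_j(x),\Gamma_j(x')\rangle=\exp\big(-\Lambda\,\mathsf d(x,x')^2/4^j\big).
$$
Let $U(x)$ be the direct sum of the vectors $U_j(x)=g_j(x)\Gamma_j(x)$. Then $\mathbb E\rho^2\le9\|U\|^2$.

*The energy of $U$.* We have
$$
\|U_j(x)-U_j(x')\|_2^2=\big(g_j(x)-g_j(x')\big)^2+2g_j(x)g_j(x')\big(1-e^{-\Lambda\mathsf d(x,x')^2/4^j}\big).
$$
The first term is nonzero for at most four values of $j$, and the second for at most two. The sum over $j$ is therefore at most $(4+9\Lambda)\mathsf d(x,x')^2$. By (9), $\mathcal E(U)\le(4+9\Lambda)r$.

*The projection of $U$.* For each $i$ and $j$,
$$
\|\mathbb E[v_iU_j]\|_2^2=\sum_{x,x'}\pi_x\pi_{x'}v_i(x)v_i(x')g_j(x)g_j(x')e^{-\Lambda\mathsf d(x,x')^2/4^j}.
$$
For pairs at distance at most $2^{j-1}$, use $2|v_i(x)v_i(x')|\le v_i(x)^2+v_i(x')^2$ and (11). They contribute at most $9\,\mathbb E[v_i^2\mathbf 1_{g_j>0}]$.

For the other pairs, the exponential is at most $1/(2r)$. By Cauchy–Schwarz, they contribute at most $\mathbb Eg_j^2/(2r)$. Summing over $i$ and $j$ gives
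$$
\|\Pi U\|^2\le18r+\tfrac12\|U\|^2.
$$
Now (10) yields $\|U\|^2\le36r+\frac83(4+9\Lambda)r$. ∎

**Lemma 7.** *For $0<\eta\le1/4$, there is a vector $w\ge0$ with at most $Cr^2\eta^{-2}\log^3(r/\eta)$ nonzero entries and the following properties.*

- *(a) $\mathbb E_w[uv]=\mathbb E[uv]$ for all $u,v\in V$.*
- *(b) Let $z,z'\in V$ satisfy $D(z)+D(z')\le1$. If $h=z'_--z_-$, or if $h\in V$ and $\|h\|\le1$, then*
$$
\big|(\mathbb E_w-\mathbb E)[z'_-h]\big|\le\eta\|h\|+\eta^2.
$$

*Proof.* Put $\omega=\rho^2+\sum_iv_i^2$ and $\Omega=\mathbb E\omega\le Cr\log(2r)$. Let $\mu$ be the Lewis distribution of the span of the vectors $(\pi_xu(x)v(x))_x$ with $u,v\in V$. This span has dimension at most $r^2$. Draw $s$ nodes from $q=\frac12(\pi\omega/\Omega+\mu)$.

For $z',h$ as in (b), both $z'_-$ and $|h|$ are at most $\sqrt\omega$. Hence $Y=z'_-h\,\pi/q$ satisfies
$$
|Y|\le2\Omega,\qquad\mathbb E_qY^2\le2\Omega\|h\|^2.
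$$

Consider all sets $\{\pm Y>\tau\}$. Membership of a fixed node is determined by the signs of a bounded number of polynomials of degree at most $2$. Their variables are $\tau$ and the coordinates of at most three elements of $V$. The sign pattern bound [30] states that $N\ge k$ polynomials of degree at most $2$ in $k$ variables have at most $(CN)^k$ sign patterns. Our sets therefore have at most $(Cs)^{3r+1}$ traces on any $2s$ nodes.

We use the relative deviation inequalities of Vapnik and Chervonenkis [29]. If a family has at most $\mathcal S$ traces on $2s$ points, then with probability at least $0.9$, every set $E$ in the family satisfies
$$
|\hat q(E)-q(E)|\le\sqrt{\gamma q(E)}+\gamma,\qquad\gamma=\frac{4\log(80\mathcal S)}s.
$$
Here $\hat q$ is the empirical distribution. In our case $1/s\le\gamma\le Cr\log s/s$.

Integrate this bound over $\tau\in[0,2\Omega]$. Splitting at $2\Omega/s$ and using Cauchy–Schwarz gives
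$$
\int_0^{2\Omega}\sqrt{q(\pm Y>\tau)}\,d\tau
\le\frac{2\Omega}s+\Big(\log s\int_0^\infty\tau\,q(\pm Y>\tau)\,d\tau\Big)^{1/2}
\le\frac{2\Omega}s+\sqrt{\Omega\log s}\,\|h\|.
$$
Put $\eta_0=\eta/3$. For $s$ of the stated order, the deviations of $Y_+$ and $Y_-$ thus sum to at most $\eta_0\|h\|+\eta_0^2$. This bounds $|(\mathbb E_{\bar w}-\mathbb E)[z'_-h]|$. Since $\mathbb E|z'_-h|\le\|h\|$, it also gives $\mathbb E_{\bar w}|z'_-h|\le2\|h\|+\eta_0^2$.

Apply Lemma 5 to the same draws with accuracy $\eta_0$. Both events hold with positive probability. The correction gives (a), and it changes the expectation in (b) by at most $\eta_0(2\|h\|+\eta_0^2)$. This proves (b). ∎

*Proof of Theorem 2.* We first replace $P$ by $P\Pi$. By orthogonality,
$$
\|Pz-P\Pi z'\|^2=\|P\Pi(z-z')\|^2+\|P(I-\Pi)z\|^2\le\|z-z'\|^2+\frac{\theta^2}{1-\theta^2}\mathcal E(z).
$$
So $(P,P\Pi)$ is $\theta/\sqrt{1-\theta^2}$-coupled. A pair $(\varphi,\varphi)$ is $\eta$-coupled for every $\eta$. By Lemma 1, the replacement changes the output by at most $2\theta\|X\|$.

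Next take $w$ from Lemma 7. In both the truncated network and the sampled network, the columns of the preactivations lie in $V$. The first preactivations agree. Apart from multiplication by the weights, a ReLU layer acts on them through
$$
G(z)=P\Pi z_+,\qquad\tilde G(z)=P\Pi(wz_+).
$$
We show that this pair is $10\eta$-coupled on $V$.

*Growth of the error.* Fix $z,z'\in V$. Put $y=z_-$, $y'=z'_-$, $a=\|y-y'\|$, and $D_0=D(z)+D(z')$. Property (a) gives $\Pi(wz')=z'$. Hence
$$
G(z)-\tilde G(z')=P(z-z'+v),\qquad v=\Pi(y-wy').
$$
By (b) with $h\in V$, and by homogeneity, $\|v\|\le a+2\eta\sqrt{D_0}$.

Pointwise, $(z-z')y\le-y(y-y')$ and $(z'-z)y'\le-y'(y'-y)$. Using (b) with $h=y'-y$, we obtain
$$
\langle z-z',v\rangle\le-a^2-(\mathbb E_w-\mathbb E)[y'(y'-y)]\le-a^2+\eta a\sqrt{D_0}+\eta^2D_0.
$$
Therefore
$$
\|G(z)-\tilde G(z')\|^2\le\|z-z'\|^2-a^2+6\eta a\sqrt{D_0}+6\eta^2D_0\le\|z-z'\|^2+15\eta^2D_0. \tag{12}
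$$

*Loss of norm.* By (a) and Cauchy–Schwarz, $\|\Pi(wf)\|\le\|f\|_w$ for every $f$. Put $u=\Pi(wz'_+)$. Since $\|z'\|^2=\|z'_+\|_w^2+\|y'\|_w^2$, we have
$$
\|z'\|^2-\|\tilde G(z')\|^2\ge\|y'\|_w^2+\mathcal E(u).
$$
From $z'=u-\Pi(wy')$ we get $\mathcal E(z')\le2\mathcal E(u)+2\|y'\|_w^2$. Property (b) with $z=0$ gives $\|y'\|_w^2\ge\|y'\|^2-2\eta D(z')$. Thus
$$
\|z'\|^2-\|\tilde G(z')\|^2\ge\tfrac13\big(\mathcal E(z')+\|y'\|_w^2\big)\ge\tfrac16D(z').
$$
The same argument with $w=\mathbf 1$ gives $\|z\|^2-\|G(z)\|^2\ge D(z)/6$. Together with (12), this proves $10\eta$-coupling.

For the identity activation, both maps equal $P$ on $V$. Every leaky ReLU is a convex combination of the identity and ReLU, so its pair is also $10\eta$-coupled. Lemma 1 bounds the difference of the last preactivations by $15\eta\|X\|$, and the last activation does not increase it. Choose $\eta=\varepsilon/15$ and add the truncation error. ∎

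## 6 Proof of Theorem 3

*Part 1.* The span of the first $s+1$ eigenvectors contains a unit vector $x$ on which all measurements vanish. The method returns the same output for $x$ and $-x$. On one of them its error is at least $\|Px\|_d\ge|\lambda_{s+1}|$.

*Part 2.* Let the rows of $B$ be $(e_j+e_k)/2$ for $j<k$. Then $\Delta=\frac{m-1}2I$. With $U=B\Delta^{-1/2}$,
$$
U^TU=\frac{(m-2)I+\mathbf 1\mathbf 1^T}{2(m-1)}\succeq\tfrac14I.
$$
For two linear layers, the error operator is $UEU^T$, where $E=U^T(\operatorname{diag}(w)-I)U$. The matrix $E$ has zero diagonal and off-diagonal entries $(w_{jk}-1)/(2(m-1))$.

The degree constraint gives $\sum w_{jk}=n$. If $w$ has $s\le n/2$ nonzero entries, then
$$
\sum_{j<k}(w_{jk}-1)^2\ge\frac{n^2}s-n\ge\frac{n^2}{2s}.
$$
Hence $\|E\|^2\ge\|E\|_F^2/m\ge m/(16s)$. It follows that $\varepsilon\ge\|E\|/4\ge\frac1{16}\sqrt{m/s}$.

*Part 3.* Take the nodes $\{\pm1\}^p$ with the uniform distribution, and let $\Pi$ project onto the affine functions. Suppose that $(\Pi,w)$ is a $p^{-1/2}$-coreset of size less than $e^{p/32}$.

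The operator $\Pi\operatorname{diag}(w)$ is symmetric and positive semidefinite on the affine functions. Linear networks show that all its powers are within $1/4$ of the identity. So it is the identity.

For a uniform $a\in\{\pm1\}^p$, Hoeffding's inequality gives $\Pr(a\cdot x>p/4)\le e^{-p/32}$ for each $x$. Hence, for some $a$, the affine function
$$
z_0(x)=\frac{\sqrt p}4-\frac{a\cdot x}{\sqrt p}
$$
is nonnegative on the support of $w$. Its norm is at most $\sqrt{p/8}$.

Feed $z_0$ to a one-channel network with unit weights, ReLU hidden layers, and a linear last layer. The sampled network outputs $z_0$ at every depth.

The full network iterates $z_{l+1}=\Pi(z_l)_+$. Since $\|z_{l+1}\|^2\le\|z_l\|^2-\|(z_l)_-\|^2$, a subsequence converges to a nonnegative affine function $z_\infty=c+b\cdot x$. Nonnegativity gives $\|b\|_1\le c\le\|z_0\|\le\sqrt p/2$. Testing against the unit vector $a\cdot x/\sqrt p$ yields
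$$
\|z_\infty-z_0\|\ge1+\frac{a\cdot b}{\sqrt p}\ge\frac12.
$$
Along this subsequence, the relative error tends to a limit of at least $\sqrt{2/p}>p^{-1/2}$. This is a contradiction. ∎

## 7 Conclusion

One weighted subset of nodes can stand in for a graph in GCNs of every depth and width. For anchor graphs and admissible activations, its size is nearly linear in the number of anchors. For undirected graphs and leaky ReLUs, it is nearly quadratic in the number of significant eigenvalues. In both proofs, the error can grow only when the features lose norm.

The guarantees concern outputs and Lipschitz losses, on the scale $\|X\|_d\prod_l\|W_l\|$. They do not assert that the gradients of the two networks are close. Two quantitative questions remain open: whether $\varepsilon^{-4}$ can be lowered to $\varepsilon^{-2}$ in Theorem 1, and whether $r^2$ can be lowered to $r$ in Theorem 2.
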